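# The number of tolerant efficient vertices in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiobjective linear program may have exponentially many efficient vertices. We ask how many of them can have supremal percentage tolerance greater than a given $\delta\le 1/2$. Suppose that the feasible set is a polytope with vertices in $\{0,\dots,K\}^n$ and that every variable occurs in some objective. For a fixed number $s$ of objectives, we show that there are $O((Kn^2/\delta)^{s-1})$ such vertices, whatever the magnitudes of the coefficients. For sufficiently large $n$, this is tight up to a factor of order $\log^{s-1}(1/\delta)$. For two objectives, 0/1 polytopes and sufficiently large $n$, the exact order is $n^2/(\delta\log(1/\delta))$. For fixed $s$, the tolerant vertices of a 0/1 polytope can be listed in expected time polynomial in the input size and $1/\delta$.

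**Keywords:** *Multiobjective linear programming, tolerance analysis, necessarily efficient solution, lattice polytope, smoothed analysis.*

## 1 Introduction

Tolerance analysis, which goes back to Wendell [15], measures how far the coefficients of a model may move independently before a solution is lost. Hladík [8] gave admissible tolerances for the objective coefficients of a multiobjective linear program. Hladík and Sitarz [10] then found the supremal tolerance by a decomposition into orthants; for complexity results see also [9].

These works treat one given solution. The supremal tolerance can also serve as a filter: a decision maker whose data are accurate to one percent may discard every efficient vertex of smaller tolerance. *How many vertices can pass this filter?* Such vertices are necessarily efficient in the sense of interval programming. Their enumeration has been studied since Bitran [2], see [14], but we know of no polynomial bound on their number. Without the filter, even a biobjective problem over a 0/1 polytope can have exponentially many efficient vertices [12].

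The closest results come from smoothed analysis. Kelner and Nikolova [11] bounded the number of vertices in a perturbed projection of an integral polytope. For integer programs, following [1], Brunsch and Röglin [4] bounded the expected number of Pareto optima by $K^{2s^2}O((n^2\phi)^{s-1})$. Here the random coefficients have quasiconcave densities on $[-1,1]$ bounded by $\phi$. For percentage perturbations, however, $\phi$ grows with the ratio of the largest to the smallest nonzero coefficient. For integer programs this dependence cannot be removed (Example 2). The sizes of the coefficients also enter the bounds for convex approximation sets [5] and the recent bounds for parametric programs over lattice polytopes [16]. Friedlander [7] studies a different question, the distribution of the stability radius of a random instance.

We give a bound that is free of the coefficients and has the best possible order in $n$ and $K$. Section 2 fixes the notation and Section 3 states the main theorem. The upper bound is proved in Section 3.1 and the lower bound in Section 3.2. Section 3.3 removes the remaining logarithmic gap in the biobjective 0/1 case. Section 3.4 gives the listing procedure, and Section 4 contains two examples.

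## 2 Preliminaries and problem statement

Absolute values and inequalities are entrywise, $C_{k\bullet}$ is the $k$th row of $C$, and $\log$ has base 2. Consider the problem

$$\max Cx\ \text{ subject to }\ x\in P, \tag{1}$$

where $C\in\mathbb R^{s\times n}$, $s\ge2$, and $P$ is a polytope with vertices in $\{0,\dots,K\}^n$, $K\geq 1$. This covers assignment problems ($K=1$) and network flow problems with integer supplies and integer capacities at most $K$. We assume that $C$ has no zero column. A variable absent from all objectives can be projected out, and vertices are then counted in the projection.

A point $x\in P$ is *efficient* if no $y\in P$ satisfies $Cy\ge Cx$ and $Cy\ne Cx$. Put

$$\mathbf C_\delta=\{C';\ |C'-C|\le\delta|C|\}.$$

The supremal percentage tolerance of an efficient point is [10]

$$\delta^{\sup}(x)=\sup\{\delta\ge0;\ x\text{ is efficient for all }C'\in\mathbf C_\delta\}.$$

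We call an efficient point $x$ *$\delta$-tolerant* if $\delta^{\sup}(x)>\delta$. Let $N(s,n,K,\delta)$ be the largest number of $\delta$-tolerant vertices in a problem (1). Throughout, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$.

Finally, let $\operatorname{ext}(C')$ be the number of vertices of the polyhedron $U(C')=C'P-\mathbb R^s_+$. Each of them is the image of a vertex of $P$ that is efficient for $C'$. Each is also the unique maximizer over $U(C')$ of some positive weighted sum.

## 3 Main results

We start with a strict version of [10, Lemma 1], proved by the same argument. Let $T(x)$ be the cone generated by $P-x$.

**Lemma 1.** *For $x\in P$, the following are equivalent.*

1. *The point $x$ is $\delta$-tolerant.*
2. *No nonzero $d\in T(x)$ satisfies $Cd+\delta|C||d|\ge0$.*
3. *For each $C'\in\mathbf C_\delta$, the only $y\in P$ with $C'y\ge C'x$ is $y=x$.*

*Proof.* Every $C'\in\mathbf C_\delta$ satisfies $C'd\le Cd+\delta|C||d|$, with equality for $C'=C+\delta|C|\operatorname{diag}(\operatorname{sgn}d)$. Hence 2 and 3 are equivalent. The unit vectors of $T(x)$ form a compact set, so 2 survives a small increase of $\delta$, which gives 1. Conversely, let $d$ violate 2 and let $\delta'>\delta$. Since $|C||d|\neq0$, the vector $Cd+\delta'|C||d|$ is nonnegative and nonzero. Thus $x$ is not efficient for some matrix in $\mathbf C_{\delta'}$. □

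By 3, every $C'\in\mathbf C_\delta$ maps the $\delta$-tolerant vertices to distinct vertices of $U(C')$. Therefore

$$\#\{\delta\text{-tolerant vertices}\}\le\operatorname{ext}(C')\qquad\text{for all }C'\in\mathbf C_\delta. \tag{2}$$

**Theorem 1.** *There are absolute constants $c_0,c_1,c_2>0$ with the following properties.*

*(a) For all $s\ge 2$, $n$, $K$ and $0<\delta\le1/2$,*
$$N(s,n,K,\delta)\le s\left(\frac{4s^3Kn^2}{\delta}\right)^{s-1}. \tag{3}$$

*(b) If moreover $n\ge c_0s(\ell^2+\log K)$, then*
$$N(s,n,K,\delta)\ge\left(\frac{c_1Kn^2}{s^2\delta\ell}\right)^{s-1}.$$

*(c) For all $n$ and $0<\delta\le1/2$, we have $N(2,n,1,\delta)\le c_2n^2/(\delta\ell)$.*

### 3.1 Upper bound

By (2), part (a) follows from a stronger statement about random perturbations.

**Theorem 2.** *Let $C'_{kj}=(1+\xi_{kj})C_{kj}$, where the $\xi_{kj}$ are independent and uniform on $[-\delta,\delta]$. Then the expectation of $\operatorname{ext}(C')$ is at most the right-hand side of* (3).

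We will fix all but a few coefficients, a device familiar from the isolation lemma [13] and from [1, 4]. The new point is to choose the free coefficients so that the resulting density is integrable over the logarithms of the weights. The magnitudes of the coefficients then only translate the terms of the integrand.

Let $v(F)$ be the number of vertices of a face $F$ of $P$. The *optimal face* of an objective is the set of all its maximizers over $P$.

**Lemma 2.** *Let $C$ have $r+1\ge2$ rows and no zero entry, and let $C'$ be as in Theorem 2. Let $\pi(F)$ be the probability that $F$ is the optimal face of $\lambda^TC'$ for some $\lambda>0$. Then*

$$\sum_{\dim F=r}v(F)\pi(F)\le(r+1)\left(\frac{2r(r+1)(2r+1)Kn^2}{\delta}\right)^r.$$

*Proof.* Number the rows $0,\dots,r$. Normalize the weights as $\lambda_k=\exp u_k$, where $u_0=0$ and $u=(u_1,\dots,u_r)\in\mathbb R^r$.

*Step 1: choosing the free coefficients.* A *frame* $I$ is a set of $r$ positions $(k_1,j_1),\dots,(k_r,j_r)$ of the matrix. There are at most $((r+1)n)^r/r!$ frames. For an $r$-dimensional face $F$, let $F_I\subseteq[0,K]^r$ be its image under $x\mapsto(x_{j_1},\dots,x_{j_r})$.

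If $\operatorname{vol}F_I>0$, then $F_I$ is a lattice polytope with $v(F)$ vertices. It has a triangulation into lattice simplices, each of volume at least $1/r!$. Hence

$$v(F)\le(r+1)!\operatorname{vol}F_I. \tag{4}$$

Call $I$ *best* for $(F,u)$ if it maximizes

$$(\operatorname{vol}F_I)^{1+1/(2r)}\prod_{i=1}^r\lambda_{k_i}|C_{k_ij_i}|.$$

Suppose that $I$ is best. Then $\operatorname{vol}F_I>0$, so the direction space of $F$ has a unique basis $d^1,\dots,d^r$ with $d^i_{j_i}=1$ and $d^i_{j_h}=0$ for $h\ne i$. Replacing $(k_i,j_i)$ by $(k,j)$ multiplies the volume by $|d^i_j|$. Consequently

$$\tau_{ikj}\,|d^i_j|^{1+1/(2r)}\le1,\qquad\text{where }\ \tau_{ikj}=\frac{\lambda_k|C_{kj}|}{\lambda_{k_i}|C_{k_ij_i}|}. \tag{5}$$

Let $\theta_F\le1$ be the least nonzero value of $|d^i_j|$. Applying (4) after the corresponding replacement gives

$$v(F)\le(r+1)!\,\theta_F\operatorname{vol}F_I. \tag{6}$$

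Write $\tau=\tau_{ikj}$ and $z=|d^i_j|$. By (5),

$$\theta_F^{1/r}\tau z\le\tau\min\{z,z^{1+1/r}\}\le\min\{\tau^{1/(2r+1)},\tau^{-1/(2r+1)}\}. \tag{7}$$

*Step 2: the probability of a face.* Fix $I$ and condition on all $\xi_{kj}$ outside $I$. Let $\xi_I\in\mathbb R^r$ collect the remaining variables, and let $\hat C$ be the value of $C'$ at $\xi_I=0$. Consider a face with $\operatorname{vol}F_I>0$. The equation $\lambda^TC'd^i=0$ involves only the $i$th entry of $\xi_I$. So $\lambda^TC'$ is constant on $F$ exactly when $\xi_I=\Phi_F(u)$, where

$$\Phi_F(u)_i=-\sum_{k=0}^r m_{ik}(u),\qquad m_{ik}(u)=\exp(u_k-u_{k_i})\,\frac{\hat C_{k\bullet}d^i}{C_{k_ij_i}}.$$

Let $\Omega_F$ be the set of $u$ such that $I$ is best for $(F,u)$ and, when $\xi_I=\Phi_F(u)$, the optimal face of $\lambda^TC'$ is $F$. If $F$ is the optimal face for some weights at which $I$ is best, then $\xi_I\in\Phi_F(\Omega_F)$. By the area formula, the conditional probability $\pi_I(F)$ of this event satisfies

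$$\pi_I(F)\le(2\delta)^{-r}\int_{\Omega_F}|\det\Phi_F'(u)|\,du. \tag{8}$$

Let $e_1,\dots,e_r$ be the unit vectors and put $e_0=0$. The $i$th row of $\Phi_F'$ is $-\sum_{k\ne k_i}m_{ik}(e_k-e_{k_i})^T$. Since $|\hat C|\le2|C|$, inequality (7) shows that $\theta_F^{1/r}|m_{ik}|\le g_{ik}(u_k-u_{k_i})$ on $\Omega_F$, where

$$g_{ik}(t)=2\sum_{j=1}^n\exp\left(-\frac{\big|t+\ln|C_{kj}/C_{k_ij_i}|\big|}{2r+1}\right),\qquad\int_{\mathbb R}g_{ik}=4n(2r+1).$$

For each of the $r^r$ tuples $h=(h_1,\dots,h_r)$ with $h_i\ne k_i$, let $E_h$ be the matrix with rows $(e_{h_i}-e_{k_i})^T$. Multilinearity of the determinant gives, on $\Omega_F$,

$$\theta_F|\det\Phi_F'(u)|\le\Gamma(u):=\sum_h|\det E_h|\prod_{i=1}^rg_{ih_i}\big((E_hu)_i\big). \tag{9}$$

The function $\Gamma$ does not depend on $F$. A linear substitution in each nonzero term yields $\int\Gamma\le(4nr(2r+1))^r$.

*Step 3: summing over faces.* We claim that for every $u$,

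$$\sum_{F:\,u\in\Omega_F}\operatorname{vol}F_I\le K^r. \tag{10}$$

Two faces $F,\tilde F$ in this sum are the optimal faces of vectors $c,\tilde c$ that differ only in the coordinates $j_1,\dots,j_r$. Suppose that the interiors of $F_I$ and $\tilde F_I$ meet. Then some relatively interior points $x\in F$ and $\tilde x\in\tilde F$ agree in these coordinates, and

$$0\le c^T(x-\tilde x)=\tilde c^T(x-\tilde x)\le0.$$

Thus $\tilde x\in F$ and $x\in\tilde F$, which forces $F=\tilde F$. This proves (10).

Combining (6), (8), (9) and (10), we get

$$\sum_Fv(F)\pi_I(F)\le(r+1)!\left(\frac K{2\delta}\right)^r\big(4nr(2r+1)\big)^r.$$

Averaging over the conditioned variables and summing over all frames completes the proof. □

*Proof of Theorem 2.* Assume first that $C$ has no zero entry, so that $C'$ has a density. Let $F$ be a face and $S$ a nonempty set of at most $\dim F$ rows. Almost surely, these rows of $C'$ are linearly independent on the direction space of $F$. Assume this for all $F$ and $S$.

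Let $x$ be a vertex that is efficient for $C'$. The weights in the unit simplex for which $x$ is optimal form a nonempty polytope. Take a vertex $\lambda$ of this polytope, with support $S$, and let $F\ni x$ be the optimal face of $\lambda^TC'$. Our assumption gives $\dim F\le|S|-1$.

If this inequality were strict, some $\mu\ne0$, supported in $S$ and with zero sum, would make $\mu^TC'$ constant on $F$. Then $F$ would be optimal for both $\lambda\pm\varepsilon\mu$ with small $\varepsilon>0$, contrary to the choice of $\lambda$. Hence $\dim F=|S|-1$.

A one-element set $S$ thus accounts for at most one vertex. For larger $S$ we apply Lemma 2 to the rows in $S$. With $Q=2(s-1)s(2s-1)Kn^2/\delta$, we obtain

$$\mathbb E\operatorname{ext}(C')\le\sum_{r=0}^{s-1}\binom s{r+1}(r+1)Q^r=s(1+Q)^{s-1},$$

and $1+Q\le4s^3Kn^2/\delta$.

To allow zero entries, observe that $\operatorname{ext}$ is lower semicontinuous. Indeed, let $\lambda>0$ expose a vertex $z$ of $U(C')$. For $C''$ near $C'$, every vertex of $P$ optimal for $\lambda^TC''$ is optimal for $\lambda^TC'$, so $U(C'')$ has a vertex near $z$. Now replace the zeros of $C$ by $1/t$, let $t\to\infty$, and apply Fatou's lemma. □

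### 3.2 Lower bound

**Lemma 3.** *There is an absolute constant $c$ such that for $n\ge c(\ell^2+\log K)$ there are a set $X\subseteq\{0,\dots,K\}^n$ of size $\Omega(Kn^2/(\delta\ell))$ and a matrix $C\in\mathbb R^{2\times n}$ without zero columns, with the following property. For every $C'\in\mathbf C_\delta$, each point of $X$ is the unique maximizer over $X$ of $\lambda C'_{1\bullet}+C'_{2\bullet}$ for some $\lambda>0$.*

*Proof.* We build a sequence of points whose image under every $C'\in\mathbf C_\delta$ is a polygonal curve with negative, strictly decreasing slopes. This gives the required property.

*Step 1: counters.* Call an integer sequence *ruled* if a larger term lies between any two equal terms. An example is $\nu(1),\nu(2),\ldots=1,2,1,3,1,2,1,\ldots$, where $2^{\nu(\tau)-1}$ is the largest power of two dividing $\tau$.

Let $p_1,\dots,p_T$ be ruled, and let $y_1,\dots,y_T$ be positive integers below $2^m$, called *multipliers*. For each value $p$ of the sequence, introduce a register of $m$ binary variables with coefficients $M^p,2M^p,\dots,2^{m-1}M^p$. Start with all registers at zero. At step $t$, write $y_t$ into register $p_t$ and clear all registers $p<p_t$.

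Since the sequence is ruled, register $p_t$ is zero before step $t$. Hence, under any relative perturbation of the coefficients by at most $\delta$, step $t$ increases the value of the counter by an amount in

$$[1-\delta-\eta,\ 1+\delta]\cdot y_tM^{p_t}. \tag{11}$$

Here $\eta$ accounts for the cleared registers and tends to zero as $M\to\infty$, uniformly in $t$ and in the perturbation.

*Step 2: a schedule for two counters.* Put

$$R=\lceil\ell/\delta\rceil,\quad L=\lfloor\log R\rfloor+1,\quad m=\lceil9\ell\rceil+2,\quad H=\Big\lfloor\frac n8\Big\rfloor,\quad B=\Big\lfloor\frac n{8mL}\Big\rfloor,\quad W=B+1.$$

Since $L,m=O(\ell)$, we have $H,B\ge1$ when $c$ is large. We define pairs $(p_t,q_t)$ in runs $h=1,\dots,H$. Run $h$ starts with the *opening* pair

$$p=WH\nu(h),\qquad q=p+Wh,$$

which forms a block by itself and has multiplier 1. It continues with blocks $i=1,\dots,B$. Block $i$ consists of the following pairs and multipliers, for $\tau=1,\dots,R$:

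$$p=W(\nu(\tau)-Li)-i,\qquad q=W(h+\nu(\tau)-Li),\qquad y=\big\lceil(2/\delta)\,2^{8\delta(R-\tau)}\big\rceil.$$

All multipliers are below $2^m$.

Both $(p_t)$ and $(q_t)$ are ruled. In each of them, the opening terms exceed all other terms, so they separate equal non-opening terms of different runs. Within a run, equal terms lie in the same block, because $1\le i<W$ and $1\le\nu(\tau)\le L$. They are separated because $\nu$ is ruled. The opening terms of $(p_t)$ also follow $\nu$. Those of $(q_t)$ are distinct, since $q/W\equiv h\pmod H$.

The sequence $(p_t)$ takes at most $LB+\log H+1$ values, and $(q_t)$ takes at most $2H+LB$. The difference $q_t-p_t$ equals $Wh+i$, with $i=0$ for an opening pair. It is constant on each block and increases from each block to the next.

*Step 3: a 0/1 sequence.* Let the first objective be the counter for $(p_t)$ with multipliers $y_t$. Let the second be the negative of the counter for $(q_t)$, on separate variables, with one-bit registers and multipliers 1. Denote the successive states by $x^0,\dots,x^T$.

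Under $C'\in\mathbf C_\delta$, step $t$ gains some $\alpha_t>0$ in the first objective and loses some $\beta_t>0$ in the second. Within a block,

$$\frac{y_t}{y_{t+1}}\ge\frac{2^{8\delta}}{1+\delta/2}\ge128^\delta>81^\delta\ge\left(\frac{1+\delta}{1-\delta}\right)^2. \tag{12}$$

The last inequality holds because $\ln\frac{1+\delta}{1-\delta}$ is convex on $[0,1/2]$. Between blocks, $M^{q_t-p_t}$ grows by a factor of at least $M$. By (11), we can therefore fix $M$ so large that $\beta_t/\alpha_t$ is strictly increasing in $t$ for all $C'\in\mathbf C_\delta$.

*Step 4: subdivision.* Let $K'=2^\kappa$ be the largest power of two not exceeding $K$. For $j=1,\dots,\kappa$, let $\varphi_j(a)$ be the distance from $a$ to the nearest multiple of $2^j$. Let $X$ consist of the points

$$\big((K'-a)x^{t-1}+ax^t,\ \varphi_1(a),\dots,\varphi_\kappa(a)\big),\qquad t=1,\dots,T,\quad a=0,\dots,K'.$$

Consecutive segments share an endpoint, since $\varphi_j(0)=\varphi_j(K')=0$. Give the $j$th new variable the coefficient $\varepsilon5^j$ in the second objective and zero in the first.

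Let $\gamma_j\in[\frac12,\frac32]\,\varepsilon5^j$ be the perturbed coefficients. For $0<a<K'$, the second difference of $\sum_j\gamma_j\varphi_j$ at $a$ is

$$-2\gamma_{\nu(a)}+2\sum_{j<\nu(a)}\gamma_j<0.$$

So the slopes strictly decrease within each segment. By compactness of the set of perturbations, a sufficiently small $\varepsilon>0$ keeps them negative and strictly decreasing across segments as well.

We have $|X|=K'T+1\ge K'HBR=\Omega(Kn^2/(\delta\ell))$. The number of variables is at most

$$m(LB+\log H+1)+2H+LB+\log K,$$

which is at most $n$ when $c$ is large. Any unused variables are fixed at zero and given nonzero coefficients. □

*Proof of Theorem 1(b).* Take $s-1$ copies of the instance of Lemma 3, each with $\lfloor n/(s-1)\rfloor$ variables, and treat unused variables as above. Let $P$ be the product of the convex hulls of the copies of $X$. For $k<s$, let objective $k$ be the first objective of copy $k$. Let objective $s$ be the sum of the second objectives.

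Fix $C'\in\mathbf C_\delta$ and a point of $X^{s-1}$. Lemma 3 gives a weight $\lambda_k>0$ for its $k$th component. The point is then the unique maximizer over $P$ for the weights $(\lambda_1,\dots,\lambda_{s-1},1)$. By Lemma 1, all $|X|^{s-1}$ points are $\delta$-tolerant vertices. □

### 3.3 Two objectives over a 0/1 polytope

In this case the logarithm lost in Section 3.2 cannot be recovered.

*Proof of Theorem 1(c).* Put $D=1/\delta=2^\ell$. Order the $\delta$-tolerant vertices $x^0,\dots,x^T$ by increasing first objective. For each *step* $d^t=x^t-x^{t-1}$, define

$$\alpha_t=C_{1\bullet}d^t>0,\qquad\beta_t=-C_{2\bullet}d^t>0,\qquad\sigma_t=\beta_t/\alpha_t.$$

Lemma 1, applied at both ends of the step, gives

$$|C_{1\bullet}||d^t|<D\alpha_t,\qquad|C_{2\bullet}||d^t|<D\beta_t. \tag{13}$$

Consider $d=d^{t+1}/\alpha_{t+1}-d^t/\alpha_t\in T(x^t)$. Since $x^t$ is a vertex of the unit cube, the two summands have no coordinates of opposite signs. Thus $C_{1\bullet}d=0$, $C_{2\bullet}d=\sigma_t-\sigma_{t+1}$ and $|C_{2\bullet}||d|\ge\sigma_t+\sigma_{t+1}$. By Lemma 1,

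$$\sigma_{t+1}>(1+\delta)\sigma_t\ge2^\delta\sigma_t. \tag{14}$$

For integers $w$ and $i$, say that step $t$ lies in *window* $w$ if $D^w\le\sigma_t<D^{w+1}$, and has *level* $i$ if $D^i\le\alpha_t<D^{i+1}$. Then $D^{i+w}\le\beta_t<D^{i+w+2}$. By (14), a window consists of at most $2D\ell$ consecutive steps.

Define

$$a_i=\sum_{j:\,|C_{1j}|<D^{i+3}}\min\{1,\ |C_{1j}|D^{2-i}\},$$

and define $b_i$ in the same way from the second row. Each coordinate contributes at most 7 to $\sum_ia_i$ and to $\sum_ib_i$. So the numbers $V_w=\sum_ia_ib_{i+w}$ satisfy $\sum_wV_w\le49n^2$. It suffices to show that window $w$ has $O(V_wD/\ell)$ steps. This is clear if $V_w\ge\ell^2/100$, so let $V_w<\ell^2/100$.

Fix a level $i$ occurring in this window. For the first objective, call a coordinate $j$ *large* if $|C_{1j}|\ge D^{i+3}$, *small* if $|C_{1j}|<D^{i-2}$, and *middle* otherwise. By (13), steps of the window with level at most $i$ change no large coordinate. There are at most $a_i$ middle coordinates, and the small coefficients have total absolute value at most $a_iD^{i-2}$. The same holds for the second objective, with $i+w$ and $b_{i+w}$ in the thresholds and bounds. In particular $a_i,b_{i+w}\ge1$, so at most $V_w$ levels occur. We distinguish two kinds of levels.

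*Sparse levels: $\max\{a_i,b_{i+w}\}\le\ell/10$.* The middle coordinates of $d^t$ determine $\alpha_t$ and $\beta_t$ up to a relative error $\delta$. Steps of level $i$ that agree on them thus have slopes within a factor $81^\delta$, by (12). By (14), at most 7 steps agree in this way. Hence the level has at most $7\cdot3^{\ell/5}\le7D^{1/3}$ steps.

*Dense levels: all the others.* The numbers $\mu_i=\min\{a_i,b_{i+w}\}$ of these levels have sum at most $10V_w/\ell\le\ell/10$. Suppose that $\mu_i=a_i$; the other case is analogous. Consider a stretch of consecutive steps of the window with levels at most $i$. The terminal vertices of its level-$i$ steps differ in the first objective by at least $D^i>a_iD^{i-2}$. So they differ in the middle coordinates, and there are at most $2^{\mu_i}$ of them. Thus, if the window has $Z$ steps above level $i$, it has at most $2^{\mu_i}(1+Z)$ steps of level $i$.

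Now count the steps from the highest level downwards. A sparse level adds at most $7D^{1/3}$ to $1+Z$, and a dense level multiplies $1+Z$ by at most $4^{\mu_i}$. A nonempty window therefore has at most

$$4^{\ell/10}\big(1+7V_wD^{1/3}\big)\le8V_wD^{8/15}=O(V_wD/\ell)$$

steps. □

### 3.4 Listing procedure

The tolerant vertices can be found without passing through all efficient vertices of (1). Let $N^*$ be the right-hand side of (3).

**Theorem 3.** *Fix $s$. Let $K$ be given, together with rational $C$ and $\delta$ and a rational system of inequalities describing $P$. There is a randomized algorithm that always returns at most $2N^*+2$ vertices, including all $\delta$-tolerant ones. Its expected running time is polynomial in the input size, $K$ and $1/\delta$. If $K=1$, it returns exactly the $\delta$-tolerant vertices.*

*Proof.* We first discretize Theorem 2. Divide $[-\delta,\delta]$ into $M$ equal intervals, and obtain $C''$ from $C'$ by rounding each $\xi_{kj}$ to the midpoint of its interval.

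The number $\operatorname{ext}(C')$ is determined by the signs of the determinants of order $s+1$ formed from the vectors $(C'y,1)$, for vertices $y$ of $P$, and $(-e_k,0)$, for $k=1,\dots,s$. There are at most $Z=((K+1)^n+s)^{s+1}$ such determinants, and each is affine in every single $\xi_{kj}$. Rounding one variable changes a given sign with probability at most $2/M$. Rounding the variables in turn, we see that $\operatorname{ext}(C'')\ne\operatorname{ext}(C')$ has probability at most $2snZ/M$.

Let $M$ be the least power of two above $2snZ(K+1)^n$. Then $C''\in\mathbf C_\delta$ can be sampled with polynomially many bits, and $\mathbb E\operatorname{ext}(C'')\le N^*+1$.

Next, enumerate the vertices of $U(C'')$ by the dual Benson method [3, 6], which we recall. For weights $\lambda$ in the unit simplex $\Delta$, lexicographic maximization of $\lambda^TC'',C''_{1\bullet},\dots,C''_{s\bullet}$ yields a vertex of $P$ whose image is a vertex of $U(C'')$. Start a list $Y$ with one such vertex. At each vertex $(\lambda,t)$ of

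$$\{(\lambda,t);\ \lambda\in\Delta,\ t\ge\lambda^TC''y\ \text{ for all }y\in Y\},$$

solve the lexicographic problem. If its weighted value exceeds $t$, add the solution to $Y$ and repeat.

For fixed $s$, each round is polynomial in $|Y|$ and the input size. When nothing can be added, convexity shows that $Y$ contains an optimum for every $\lambda\in\Delta$. So $C''Y$ contains all vertices of $U(C'')$, and by Lemma 1 the list $Y$ contains all $\delta$-tolerant vertices. If $|Y|$ exceeds $2N^*+2$, restart with a new sample. By Markov's inequality, each trial succeeds with probability at least $1/2$.

If $K=1$, then $T(x)$ lies in a single orthant at each vertex $x$, as in [10, Section 3.1]. Condition 2 of Lemma 1 is then tested by one linear program, and we delete the vertices that fail it. □

**Remark 1.** If a point is $\delta$-tolerant, so are the vertices of the smallest face containing it, because their tangent cones are contained in its tangent cone. For $K=1$, the procedure therefore also decides whether any $\delta$-tolerant solution exists.

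## 4 Examples

**Example 1.** A tolerant vertex may be optimal for very few weights. Let $0<\varepsilon<1$ and

$$P=\operatorname{conv}\{(2,0,0),(1,1,1),(0,2,0)\},\qquad C=\begin{pmatrix}1&0&0\\0&1&\varepsilon\end{pmatrix}.$$

Under any perturbation by less than 100%, the vertices have images $(2a,0)$, $(a,b+c)$ and $(0,2b)$ with $a,b,c>0$. The middle one is the unique optimum for the weights $(b,a)$, so $(1,1,1)$ has supremal tolerance 1. For $C$ itself, this vertex is optimal for the weights $(\lambda,1)$ only when $|\lambda-1|\le\varepsilon$. Thus, already for $K=2$, tolerance gives no lower bound on the size of the weight region.

**Example 2.** Theorem 1(a) has no analogue for efficiency in integer programs. Let $\delta=1/2$ and

$$C=\begin{pmatrix}5&5^2&\cdots&5^n\\-5&-5^2&\cdots&-5^n\end{pmatrix}.$$

Take distinct $x,y\in\{0,1\}^n$ and $C'\in\mathbf C_\delta$. Since $\frac12 5^j>\frac32\sum_{i<j}5^i$, the last coordinate in which $x$ and $y$ differ decides both objectives, in opposite ways. Hence all $2^n$ points remain efficient over $\{0,1\}^n$ for every $C'\in\mathbf C_\delta$.

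Over the cube $[0,1]^n$, all vertices are efficient for $C$, but only two are $\delta$-tolerant. If $x_i=0$ and $x_j=1$, then $d=5^{-i}e_i-5^{-j}e_j$ lies in $T(x)$ and satisfies $Cd=0$. The all-zero and all-one vertices satisfy condition 2 of Lemma 1.

## 5 Conclusion

For a fixed number of objectives and a fixed percentage tolerance of at most 50%, the largest number of tolerant vertices has order $(Kn^2)^{s-1}$, provided that $n$ is large compared with $1+\log K$. The magnitudes of the coefficients and the number of constraints play no role. For 0/1 polytopes, these vertices can be listed in expected polynomial time.

The exact dependence on $\delta$ was determined for $s=2$, $K=1$ and large $n$. In the other cases a factor of order $\log^{s-1}(1/\delta)$ separates our bounds, and we do not know whether the lower bound always gives the true order.
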